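# Cubic Splines and a Cutoff for the Neural Covariance SDE: Shaped Networks Beyond Proportional Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Covariance SDE describes a shaped ReLU network at initialization when its depth $d$ is proportional to its width $n$. As $d/n$ grows, all correlations tend to one. We ask what remains of the nonlinearity after this collapse, and for how many layers it remains.

For every nonlinear ReLU shaping, we show that the SDE has Lyapunov exponents $-1,-2,-\frac52,\dots,-\frac52$, where a linear network has $-1,-2,-3,\dots$. The inputs settle at distinct positions on a random line. Once two leading modes are removed, the rescaled output converges to a Student-$t$ process on this line, with $2/7$ degrees of freedom and the cubic spline kernel. We prove that finite networks have the same limit up to depth $4n\log n$, where there is a cutoff with a Gaussian window of width $4n\sqrt{\log n}$. Later layers act linearly on the data, and the prediction of the SDE fails.

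## 1 Introduction

The theory of neural networks at initialization is largely the theory of one covariance matrix. At fixed depth and infinite width this matrix is deterministic [2]. When the depth $d$ is proportional to the width $n$, it stays random [3]. Li, Nica and Roy [1] showed that if the slopes of a ReLU-like activation are shaped to lie within order $n^{-1/2}$ of one, the matrix converges to a diffusion run until time $T=d/n$. This diffusion is the Neural Covariance SDE.

Shaping postpones degeneracy without preventing it: as observed in [1], the angle between two inputs still tends to zero for large $T$. Angles, however, say little about what a network can fit. Interpolating $m$ labels requires the inverse of the $m\times m$ covariance. This inverse is governed by small eigenvalues that cannot be seen with one or two inputs.

For linear networks the spectrum is well understood, from classical Lyapunov exponents [4, 5] to the recent geometric Dyson Brownian motion [6]. For nonlinear networks, existing results cover the norm of one input at fixed width [7], the angle between two inputs [1, 8, 9], and Bayesian prediction to first order in the effective depth [10]. To our knowledge, the long-time behaviour of the nonlinear SDE with three or more inputs has not been studied. It is also unknown how long the SDE keeps describing a network once $d/n\to\infty$.

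In this paper we answer both questions. Beneath the collapse there is a stationary regime in which the nonlinearity still acts at leading order, and the output in this regime has an explicit law given the limiting positions of the inputs. The SDE stays in this regime forever. A finite network leaves it at a sharply defined depth.

### 1.1 Contributions

1. We compute the full Lyapunov spectrum of the ReLU covariance SDE. See Theorem 3.1.
2. We identify the limit of the covariance below its two leading modes, and show that the corresponding output is a Student-$t$ spline process. See Theorem 3.3.
3. We prove this limit for finite networks as $n$ and $d/n$ diverge together, and find the depth, window and profile of its breakdown. See Theorem 3.4.
4. We give the exponential order of every eigenvalue on both sides of the cutoff. See Theorem 3.5.
5. We show that training the last layer gives predictions centred at a natural cubic spline. See Corollary 4.1.

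## 2 Coordinates for a Collapsing Covariance

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n,\ d,\ T=d/n$ | Width, depth, ratio | $m$ | Number of inputs |
| $V_\ell,\ V_t$ | Covariance of the network, of the SDE | $\lambda_1\ge\dots\ge\lambda_m$ | Eigenvalues |
| $\theta^{\alpha\beta}$ | Angle between two inputs | $D_k$ | Cholesky pivots |
| $\delta$ | Angular scale | $r_\alpha,\ p_\alpha=q_\alpha/r_\alpha$ | Radius and position |
| $N=D_1\delta^3$ | Scale of the residual | $X$ | Rescaled residual covariance |

*Table 1: Notation.*

### 2.1 The Network and Its SDE

**Throughout, we fix $c_+\ne c_-$ and $m\ge3$ nonzero inputs $x^\alpha$, no two of which are collinear.** The inputs may be linearly dependent.

Let $\varphi_s(x)=s_+\max(x,0)+s_-\min(x,0)$ with $s_\pm=1+c_\pm/\sqrt n$, and let $c=2/(s_+^2+s_-^2)$. The network has iid $\mathcal N(0,1)$ weights and a scalar output:
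$$z_1^\alpha=\tfrac1{\sqrt{n_{\rm in}}}W_0x^\alpha,\qquad z_{\ell+1}^\alpha=\sqrt{\tfrac cn}\,W_\ell\,\varphi_s(z_\ell^\alpha),\qquad z_{\rm out}^\alpha=\sqrt{\tfrac cn}\,W_{\rm out}\,\varphi_s(z_d^\alpha).$$
For large $n$ we can write
$$\psi(x):=\sqrt c\,\varphi_s(x)=\frac{x+\varepsilon|x|}{\sqrt{1+\varepsilon^2}},\qquad n\varepsilon^2\to\gamma:=\frac{(c_+-c_-)^2}4 .$$
The matrices $V_\ell^{\alpha\beta}=\frac1n\langle\psi(z^\alpha_\ell),\psi(z^\beta_\ell)\rangle$ form a Markov chain started at $V_0^{\alpha\beta}=\langle x^\alpha,x^\beta\rangle/n_{\rm in}$:
$$V_{\ell+1}=\frac1n\sum_{i=1}^n\psi(z_i)\psi(z_i)^\top,\qquad z_i\overset{\rm iid}\sim\mathcal N(0,V_\ell).\tag{2.1}$$
Given $V_d$, the output is $\mathcal N(0,V_d)$.

Let $\mathbf B$ denote symmetric matrix Brownian motion, with variance $2t$ on the diagonal and $t$ off it. We use the following result in the matrix form recorded in [6, 10].

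**Theorem 2.1 (Covariance SDE, [1, Theorem 3.2]).** *As $n\to\infty$, the process $V_{\lfloor nt\rfloor}$ converges in law in the Skorohod topology to the solution of*
$$dV_t=b(V_t)\,dt+V_t^{1/2}d\mathbf B_t\,V_t^{1/2},\qquad b^{\alpha\beta}=\frac{2\gamma}\pi\sqrt{V^{\alpha\alpha}V^{\beta\beta}}\,\big(\sin\theta^{\alpha\beta}-\theta^{\alpha\beta}\cos\theta^{\alpha\beta}\big),\tag{2.2}$$
*where $\cos\theta^{\alpha\beta}=V^{\alpha\beta}/\sqrt{V^{\alpha\alpha}V^{\beta\beta}}$.*

### 2.2 Three Scales

Let $z\sim\mathcal N(0,V)$. The *pivots* of $V$ are $D_k=\operatorname{Var}(z^k\mid z^1,\dots,z^{k-1})$. Both the chain and the SDE have $D_1,D_2>0$ almost surely. Let $S$ be the covariance of $(z^\alpha)_{\alpha\ge3}$ given $z^1,z^2$, and put
$$\delta=\sqrt{D_2/D_1},\qquad N=D_1\delta^3,\qquad X=S/N.$$
Regression on the first two coordinates defines vectors $r,q\in\mathbb R^m$ through
$$z^\alpha=\sqrt{D_1}\,\big(r_\alpha g_1+\delta\,q_\alpha g_2+\delta^{3/2}\zeta_\alpha\big).\tag{2.3}$$
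Here $g_1,g_2\sim\mathcal N(0,1)$ and $(\zeta_\alpha)_{\alpha\ge3}\sim\mathcal N(0,X)$ are independent, and $r_1=q_2=1$, $q_1=\zeta_1=\zeta_2=0$. We call $\zeta$ the *residual* and $p_\alpha=q_\alpha/r_\alpha$ the *position* of input $\alpha$.

### 2.3 A Simple Case: Three Inputs

The following heuristic explains the constants in our theorems. Take $m=3$ and $\delta$ small. Since $\sin\theta-\theta\cos\theta\approx\theta^3/3$, the drift $b$ has order $N$. This is negligible for the first two pivots, so $d\log D_k\approx-k\,dt+\sqrt2\,dB_k$ for $k=1,2$.

In a linear network the third pivot would decay at rate $3$. Here it receives a source term:
$$dD_3\approx(KN-2D_3)\,dt+\sqrt2\,D_3\,dB_3 .$$
The source $N=D_1^{-1/2}D_2^{3/2}$ decays only at rate $5/2$, so $D_3$ follows it. The ratio $X=D_3/N$ satisfies
$$dX\approx(K+3X)\,dt+\sqrt7\,X\,dW,\qquad 7=2\big(\tfrac14+\tfrac94+1\big),$$
whose stationary law is inverse gamma with shape $1/7$.

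In a finite network, the source comes from neurons whose pre-activation takes both signs on the data. We call these neurons **split**. One unit of time contains about $n^2\delta$ of them, and $\delta\approx e^{-T/2}$. They run out at $T\approx4\log n$.

## 3 Limits Beyond Proportional Depth

### 3.1 Long-Time Limit of the Covariance SDE

**Theorem 3.1 (Lyapunov Spectrum).** *Almost surely, the solution of (2.2) satisfies*
$$\lim_{t\to\infty}\frac1t\log\lambda_k(V_t)=-\min\{k,\tfrac52\},\qquad 1\le k\le m .$$
*Moreover $(r,q)_t$ converges to a limit $(\bar r,\bar q)$. All $\bar r_\alpha$ are positive, and the positions $\bar p_\alpha=\bar q_\alpha/\bar r_\alpha$ are distinct.*

The first two exponents can be anticipated from the one- and two-input equations in [1]. To describe the remaining $m-2$ modes, let $F$ be the integral of a two-sided Brownian motion, minus the affine function that makes $F(p_1)=F(p_2)=0$. Its covariance is the cubic spline kernel [15]. Define
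$$K(r,q)^{\alpha\beta}=\frac{8\gamma}\pi\,r_\alpha r_\beta\,\mathbb E\,F(p_\alpha)F(p_\beta),\qquad\alpha,\beta\ge3,\tag{3.1}$$
and put $\bar K=K(\bar r,\bar q)$. The matrix version of the equation in Section 2.3 is
$$dX_t=(K+3X_t)\,dt+X_t^{1/2}d\mathbf B_t\,X_t^{1/2}+\sqrt5\,X_t\,dW_t,\tag{3.2}$$
where $W$ is an independent scalar Brownian motion. Let $\Gamma$ denote a gamma variable with shape $1/7$ and rate $1$.

**Proposition 3.2 (Stationary Law).** *For $K=I$, equation (3.2) has a unique stationary law. A matrix $\Omega$ with this law is positive definite, and its law is invariant under orthogonal conjugation. For every unit vector $w$ we have $w^\top\Omega w\overset d=2/(7\Gamma)$.*

**Theorem 3.3 (Spline Limit, SDE).** *As $t\to\infty$,*
$$(r,q,X)_t\Rightarrow\big(\bar r,\ \bar q,\ \bar K^{1/2}\Omega\bar K^{1/2}\big),\tag{3.3}$$
*with $\Omega$ independent of $(\bar r,\bar q)$. Jointly with $(r,q)_t$, the residual of the output satisfies*
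$$(\zeta_\alpha)_\alpha\Rightarrow\Big(\frac{2|c_+-c_-|}{\sqrt{7\pi\Gamma}}\;\bar r_\alpha F(\bar p_\alpha)\Big)_\alpha,\tag{3.4}$$
*where $\Gamma$, the Brownian motion defining $F$, and $(\bar r,\bar q)$ are independent.*

Since $7\Gamma\overset d=\chi^2_\nu/\nu$ with $\nu=2/7$, the limit (3.4) is, given $(\bar r,\bar q)$, a **Student-$t$ process with $2/7$ degrees of freedom**. This number depends on neither the data nor the shaping constants.

### 3.2 Finite Networks and the Cutoff

Theorem 2.1 concerns bounded $T$. We now return to the chain (2.1) and let $n\to\infty$ with $T=d/n\to\infty$ and $d\le n^2$. Write $\Phi$ for the standard normal distribution function.

**Theorem 3.4 (Cutoff).** *Suppose that*
$$\frac{T-4\log n}{4\sqrt{\log n}}\to\tau\in[-\infty,\infty].$$
*Let $\iota\in\{0,1\}$ be independent of the variables above, with $\mathbb P(\iota=1)=\Phi(-\tau)$. Then*
$$(r,q,X)_d\Rightarrow\big(\bar r,\ \bar q,\ \iota\,\bar K^{1/2}\Omega\bar K^{1/2}\big),$$
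*and, jointly with $(r,q)_d$, the residual of $z_{\rm out}$ converges to $\iota$ times the limit in (3.4).*

*Furthermore, if $\ell^*$ is the last of the first $n^2$ layers to contain a split neuron, then*
$$\frac{\ell^*-4n\log n}{4n\sqrt{\log n}}\Rightarrow\mathcal N(0,1).$$

Thus the network has the limit predicted by the SDE **if and only if** $\tau=-\infty$. Inside the window, each initialization either has the full spline residual or has lost it. The cutoff also appears in the spectrum.

**Theorem 3.5 (Spectrum, Finite Width).** *For $1\le k\le m$,*
$$\log\lambda_k(V_d)=-\min\{k,\tfrac52\}\,T-(k-\tfrac52)_+\,(T-4\log n)_++o_{\mathbb P}(T).$$

Theorem 3.1 and Proposition 3.2 are proved in Appendix B, and the other results in Appendix C.

## 4 Consequences, Discussion, and Future Directions

**Training the Last Layer.** Let $m\ge4$ and fix labels $y_1,\dots,y_{m-1}$. Choose the $W_{\rm out}$ of least norm that fits them, and let $\hat y$ be its prediction at $x^m$.

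**Corollary 4.1 (Spline Regression).** *Suppose $\tau=-\infty$. Let $f$ be the natural cubic spline through the points $(\bar p_\alpha,y_\alpha/\bar r_\alpha)$, $\alpha<m$. Then $\hat y$ converges in law jointly with $(r,q)_d$. Given $(\bar r,\bar q)$, its limit is symmetrically distributed about $\bar r_mf(\bar p_m)$.*

Whatever the input dimension, the network reduces the regression to one random coordinate.

**Conditioning.** Before the cutoff, $V_d$ has condition number $e^{3T/2+o(T)}$ for every fixed $m\ge3$. A linear network has $e^{(m-1)T+o(T)}$ [4]. An arbitrarily small fixed value of $|c_+-c_-|$ therefore gives the whole improvement in the exponent.

**Relationship to Flat Limits and Random Flows.** Consider a fixed kernel with a cubic singularity, evaluated at points on a line at mutual distance of order $\delta$. Its eigenvalues are known to have orders $1,\delta^2,\delta^3,\dots,\delta^3$, and regression with it tends to spline regression [12, 13]. Cubic splines also arise from shallow univariate ReLU networks [14].

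In our setting the line is produced by the dynamics, and the residual accumulates over layers under multiplicative noise. We compute its law with Dufresne's identity [11]. Matrix versions of that identity appear in [16], and (3.2) is an equation of a similar type with an extra scalar noise. The stationarity of $X$ is analogous to the recurrence of curvature in isotropic stochastic flows [17].

**Limitations and Extensions.** The number of inputs is fixed, and we have no closed form for the law of $(\bar r,\bar q)$. The results are asymptotic, and we have not tested by simulation at which widths the cutoff becomes visible. It would be interesting to let $m$ grow with $n$, and to treat smooth shaped activations, whose drift has no cubic singularity.

## References

1. M. Li, M. Nica, D. M. Roy. The Neural Covariance SDE: Shaped infinite depth-and-width networks at initialization. NeurIPS, 2022. arXiv:2206.02768.
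2. R. M. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.
3. B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.* 376, 2020.
4. C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103, 1986.
5. J. R. Norris, L. C. G. Rogers, D. Williams. Brownian motions of ellipsoids. *Trans. Amer. Math. Soc.* 294, 1986.
6. M. Li, J. de Dios Pont, M. Nica, D. M. Roy. Geometric Dyson Brownian motions and the free log-normal limit for a non-square Gaussian matrix product. arXiv:2606.30831.
7. C. Kogler, T. Schwarz, S. Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949.
8. C. Jakub, M. Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. arXiv:2302.09712.
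9. M. Li, M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. *TMLR*, 2024.
10. B. Hanin, T. Jiang. Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860.
11. D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.*, 1990.
12. S. Barthelmé, K. Usevich. Spectral properties of kernel matrices in the flat limit. arXiv:1910.14067.
13. S. Barthelmé, P.-O. Amblard, N. Tremblay, K. Usevich. Gaussian process regression in the flat limit. arXiv:2201.01074.
14. F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, J. Bruna. Gradient dynamics of shallow univariate ReLU networks. arXiv:1906.07842.
15. G. Wahba. *Spline Models for Observational Data*. SIAM, 1990.
16. B. Rider, B. Valkó. Matrix Dufresne identities. *IMRN*, 2016.
17. M. Cranston, Y. Le Jan. Geometric evolution under isotropic stochastic flow. *Electron. J. Probab.* 3, 1998.
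18. A. Kulik, M. Scheutzow. A coupling approach to Doob's theorem. *Rend. Lincei Mat. Appl.* 26, 2015.

## Appendix A. Background and Preliminary Calculations

We use two classical results.

- **Dufresne's identity** [11]. For $\sigma,\mu>0$, the integral $\int_0^\infty e^{\sigma W_t-\mu t}dt$ has the law of $2/\sigma^2$ divided by a gamma variable of shape $2\mu/\sigma^2$.
- **Doob's theorem** (see [18]). Suppose a Markov process has mutually equivalent transition probabilities and a stationary law. Then this law is unique, and the process converges to it in total variation from every starting point.

A solution of a matrix SDE means a continuous positive semidefinite semimartingale with the stated drift and brackets. The brackets of $V^{1/2}d\mathbf B\,V^{1/2}$ keep their form under $V\mapsto AVA^\top$ [6]. In particular, a quadratic form $x=w^\top Vw$ has noise $\sqrt2\,x\,dW$, a reduction also used in [10].

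We write $\parallel=\{1,2\}$ and $\perp=\{3,\dots,m\}$ for the two blocks of indices, and
$$\varrho=\delta\,(1+\operatorname{tr}X).$$
Let $U$ be the unit triangular matrix with columns
$$u_1=e_1,\qquad u_2=e_2-r_2e_1,\qquad u_\alpha=e_\alpha-r_\alpha u_1-q_\alpha u_2\quad(\alpha\ge3).$$
Then $U^\top VU=\operatorname{diag}(D_1,D_2,S)$, and $u_\alpha\cdot r=u_\alpha\cdot q=0$ for $\alpha\ge3$. Let $\Delta=\operatorname{diag}(D_1,D_2,N,\dots,N)^{1/2}$.

**Lemma A.1 (Change of Coordinates).** *Let $V'$ be another covariance, with primed coordinates. Put $G=\Delta^{-1}U^\top V'U\Delta^{-1}$, where $U$ and $\Delta$ belong to $V$. Then*
$$\frac{D_1'}{D_1}=G_{11},\qquad\frac{D_2'}{D_2}=G_{22}-\frac{G_{12}^2}{G_{11}},\qquad\frac{S'}N=G_{\perp\perp}-G_{\perp\parallel}G_{\parallel\parallel}^{-1}G_{\parallel\perp},$$
$$r'_\alpha-r_\alpha=\frac{\delta q_\alpha G_{21}+\delta^{3/2}G_{\alpha1}\mathbf 1_{\alpha\ge3}}{G_{11}},\qquad q'_\alpha-q_\alpha=\sqrt\delta\;\frac{G_{\alpha2}-G_{\alpha1}G_{12}/G_{11}}{D_2'/D_2}\,\mathbf 1_{\alpha\ge3}.$$

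*Proof.* Let $z'\sim\mathcal N(0,V')$ and $w=U^\top z'$. Then $z'^\alpha=r_\alpha w_1+q_\alpha w_2+w_\alpha\mathbf 1_{\alpha\ge3}$, and $w$ has covariance $\Delta G\Delta$. Regress on $w_1$, and then on the part of $w_2$ orthogonal to $w_1$. ∎

**Lemma A.2 (Spline Drift).** *Uniformly for $(r,q)$ in compact subsets of $\{r_\alpha>0\text{ for all }\alpha\}$, as $\varrho\to0$,*
$$\theta^{\alpha\beta}=\delta\big(|p_\alpha-p_\beta|+o(1)\big),\qquad A:=\big[u_\alpha^\top b(V)u_\beta\big]_{\alpha,\beta\ge3}=N\big(K(r,q)+o(1)\big).$$
*If the positions are distinct, then $K(r,q)$ is positive definite.*

*Proof.* By (2.3), $V$ is the Gram matrix of vectors $\sqrt{D_1}\,r_\alpha\big(e_1+\delta(p_\alpha e_2+h_\alpha)\big)$, where $h_\alpha\perp e_1,e_2$ and $|h_\alpha|^2\le\varrho/r_\alpha^2$. This gives the angles, and hence
$$b^{ij}=\frac{2\gamma}{3\pi}N\big(r_ir_j|p_i-p_j|^3+o(1)\big).$$

For $\alpha\ge3$, let $\mu_\alpha$ be the signed measure with mass $u_\alpha^ir_i$ at $p_i$. It annihilates affine functions, so $\Psi_\alpha(x)=\int(x'-x)_+\,\mu_\alpha(dx')$ has compact support and $\Psi_\alpha''=\mu_\alpha$. Also $r_\alpha F(p_\alpha)=\int F\,d\mu_\alpha$ is the Wiener integral of $\Psi_\alpha$. The fourth derivative of $|x|^3/12$ is the unit mass at zero, so integration by parts gives
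$$r_\alpha r_\beta\,\mathbb E\,F(p_\alpha)F(p_\beta)=\int\Psi_\alpha\Psi_\beta\,dx=\frac1{12}\iint|x-x'|^3\,\mu_\alpha(dx)\,\mu_\beta(dx').\tag{A.1}$$
This proves the expansion of $A$. When the positions are distinct, only $\Psi_\alpha$ has a kink at $p_\alpha$, so the $\Psi_\alpha$ are linearly independent. ∎

## Appendix B. Proofs for the SDE Results

### B.1 Proof of Theorem 3.1 (Lyapunov Spectrum)

All asymptotics in this proof hold almost surely.

*Step 1: pairs.* Each $V^{\alpha\alpha}$ is a geometric Brownian motion, so $V_t^{\alpha\alpha}=e^{-t+o(t)}$. Fix a pair with angle $\theta$ and put $w=-\log\tan(\theta/2)$. Itô's formula, or the correlation SDE [1, Theorem 3.3], gives
$$dw=\Big(\frac{2\gamma}\pi\,\frac{\sin\theta-\theta\cos\theta}{\sin^2\theta}+\frac{\cos\theta}2\Big)dt+dB .$$
The drift is smooth in $w$. It tends to $+\infty$ as $w\to-\infty$ and to $\frac12$ as $w\to+\infty$. Hence there is no explosion, and the scale function is infinite at $-\infty$ and finite at $+\infty$. It follows that $w_t\to\infty$, and then that $w_t/t\to\frac12$. Every angle is therefore $e^{-t/2+o(t)}$.

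The process $\log(V^{\alpha\alpha}/V^{11})$ is a martingale with total bracket $\int_0^\infty4\sin^2\theta^{1\alpha}\,dt<\infty$, so it converges. Thus $r_\alpha=\sqrt{V^{\alpha\alpha}/V^{11}}\cos\theta^{1\alpha}$ has a positive limit. Also $\delta|q_\alpha|\le\sqrt{V^{\alpha\alpha}/V^{11}}\sin\theta^{1\alpha}$, with equality for $\alpha=2$. Consequently
$$\delta=e^{-t/2+o(t)},\quad D_2=e^{-2t+o(t)},\quad N=e^{-5t/2+o(t)},\quad|q|\le e^{o(t)},\quad|b|\le e^{-5t/2+o(t)}.$$

*Step 2: convergence of the positions.* Expand Lemma A.1 to second order at $G=\operatorname{diag}(1,1,X)$. For $\alpha,\beta\ge3$ and $j\le2$, the relevant brackets are
$$d\langle G_{\alpha j},G_{\beta j}\rangle=X^{\alpha\beta}dt,\qquad d\langle G_{\alpha1},G_{12}\rangle=d\langle G_{\alpha2},G_{22}\rangle=0.$$
Itô's formula gives
$$dS=(A-2S)\,dt+S^{1/2}d\mathbf B\,S^{1/2},\qquad dq_\alpha=\frac{u_\alpha^\top b\,u_2}{D_2}\,dt+\sqrt{\frac{S^{\alpha\alpha}}{D_2}}\,dB_\alpha.\tag{B.1}$$
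Each $S^{\alpha\alpha}$ solves a scalar linear equation. With $\mathcal E_t=e^{\sqrt2W_t-3t}$ for its driving Brownian motion $W$,
$$S_t^{\alpha\alpha}=\mathcal E_t\Big(S_0^{\alpha\alpha}+\int_0^t\mathcal E_s^{-1}A_s^{\alpha\alpha}\,ds\Big)\le e^{-5t/2+o(t)}.\tag{B.2}$$
Hence $\varrho_t\le e^{-t/2+o(t)}$. The drift and the bracket of $q_\alpha$ are integrable in time, so $q_\alpha$ converges.

*Step 3: distinctness.* By Lemma A.2, $\theta^{\alpha\beta}/\delta\to|\bar p_\alpha-\bar p_\beta|$. Since $\bar p_2-\bar p_1=1/\bar r_2>0$, each ratio $\theta^{1\alpha}/\theta^{12}$ has a finite limit. The labelling of the inputs was arbitrary, so the ratio of any two angles that share an input has a finite limit. The same is true of its reciprocal, so the limit is positive. Comparing $\theta^{\alpha\beta}$ with $\theta^{1\alpha}$ and then with $\theta^{12}$ shows that $\bar p_\alpha\ne\bar p_\beta$.

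*Step 4: the lower bound.* Lemma A.2 now gives $\lambda_{\min}(A_t)=e^{-5t/2+o(t)}$. Put $\tilde S=S+e^{-3t}I$ and $Z=(\det\tilde S)^{1/(m-2)}$. By (B.1),
$$d\log Z=\frac{\operatorname{tr}(\tilde S^{-1}A)}{m-2}\,dt+dM,$$
where $M$ has bounded drift and bounded bracket rate, because $0\preceq\tilde S^{-1}S\preceq I$. In particular, the oscillation of $M$ on $[t-1,t]$ is $o(t)$.

For large $t$, the AM–GM inequality bounds the displayed drift below by $\lambda_{\min}(A)/Z$. Differentiating $Ze^{-M}$ gives
$$Z_t\ge\int_{t-1}^te^{M_t-M_s}\lambda_{\min}(A_s)\,ds=e^{-5t/2+o(t)}.$$
Together with (B.2), this shows that every eigenvalue of $\tilde S$, and hence of $S$, is $e^{-5t/2+o(t)}$. Finally, $U^\top VU=\operatorname{diag}(D_1,D_2,S)$ and $U^{\pm1}$ stay bounded. The min–max principle gives the spectrum of $V$. ∎

### B.2 Proof of Proposition 3.2 (Stationary Law)

We also prove a uniform statement. Let $e(t,M)$ be the supremum of the total variation distance between the laws of $X_t$ and $\Omega$, over all solutions of (3.2) with $K=I$ and $\operatorname{tr}X_0\le M$. Then
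$$\lim_{t\to\infty}e(t,M)=0.\tag{B.3}$$

For a unit vector $w$, the process $x=w^\top Xw$ solves $dx=(1+3x)\,dt+\sqrt7\,x\,dW$. With $\mathcal E_t=e^{\sqrt7W_t-t/2}$,
$$x_t=\mathcal E_tx_0+\int_0^t\mathcal E_t\mathcal E_s^{-1}\,ds\ \Rightarrow\ \frac2{7\Gamma},\tag{B.4}$$
by time reversal and Dufresne's identity.

Next put $k=m-2$, $Q=(X+\eta I)^{-1}$ and $f=\operatorname{tr}Q$, where $\eta>0$. The bounded process $f$ has drift
$$-\operatorname{tr}\big(Q^2(I+3X)\big)+6\operatorname{tr}(Q^3X^2)+\operatorname{tr}(QX)\operatorname{tr}(Q^2X)\le-\frac{f^2}k+(k+6)f .$$
Jensen's inequality and comparison with the corresponding ODE give $\mathbb Ef_t\le k(k+6+1/t)$. Also $e^{-(k+6)t}f_t$ is a supermartingale. Letting $\eta\downarrow0$, we find that every solution satisfies
$$\mathbb E\operatorname{tr}X_t^{-1}\le k(k+6+1/t),\tag{B.5}$$
and that solutions started in the open positive definite cone never leave it.

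On this connected open set the coefficients are smooth and elliptic. The equation therefore defines a unique non-explosive diffusion with a positive continuous transition density. By (B.4) and (B.5), its laws for $t\ge1$ are tight in the open cone, so a stationary law exists. Doob's theorem gives uniqueness and convergence. Uniqueness implies orthogonal invariance, and (B.4) identifies the quadratic forms.

The distance to stationarity decreases in $t$, and it is continuous in the starting point by Scheffé's lemma. By Dini's theorem it tends to zero uniformly on compact subsets of the open cone. The laws of $X_1$ with $\operatorname{tr}X_0\le M$ are tight in that cone, by the formula in (B.4) and by (B.5). This proves (B.3). ∎

## Appendix C. Proofs for the Finite Network Results

We compare each layer with a linear layer in which all inputs use the slopes selected by the first input. The difference is small in $L^1$ at every small angular scale, which gives stability over long times. It is small enough in $L^2$ for a diffusion limit when $n^2\delta\to\infty$.

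Fix a compact set $\mathcal C$ of pairs $(r,q)$ with all $r_\alpha>0$. Constants may depend on $\mathcal C$, $m$ and $c_\pm$, and $n$ is always large.

### C.1 Estimates for One Layer

Realize a step $V\to V'$ of (2.1) by $z_i=Lg_i$, where $g_i\overset{\rm iid}\sim\mathcal N(0,I_m)$ and $L$ is a lower triangular Cholesky factor of $V$. Then $z_i$ has the form (2.3) with $\zeta_i=L_Xg_{i\perp}$, where $L_XL_X^\top=X$. Define the *frozen step* by
$$V^\circ=L\,\Xi\,L^\top,\qquad\Xi=\frac1n\sum_i\psi'(g_{i1})^2g_ig_i^\top .$$
If no neuron is split, then $V'=V^\circ$. Let $G$ and $G^\circ$ be the matrices of Lemma A.1 for $V'$ and $V^\circ$, and put $J=G-G^\circ$.

Call the step *good* on the event $\mathcal G=\{\|\frac1n\sum_ig_ig_i^\top-I\|\le\frac14\}$. Its complement has probability at most $Ce^{-n/C}$. On $\mathcal G$ the spectrum of $\Xi$ lies in $[\frac12,2]$.

Let $\chi_k$ be the pivots of $\Xi$. Then $D_k^\circ=\chi_kD_k$ for $k\le2$, and for all $k$ if $V$ is positive definite. Rotating the vectors $g_{i\perp}$ shows that for any $w$, jointly with $(\chi_1,\chi_2,\mathbf 1_{\mathcal G})$,
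$$w^\top X^\circ w\overset d=\chi\;w^\top Xw,\qquad\chi:=\chi_1^{1/2}\chi_2^{-3/2}\chi_3.\tag{C.1}$$

We have $\psi'(g)^2=1+\frac{2\varepsilon}{1+\varepsilon^2}\operatorname{sgn}g$. By symmetry $\mathbb E\,\Xi=I$, and $\sqrt n(\Xi-I)$ has the covariance of $\mathbf B_1$ up to $O(1/n)$. It also has bounded moments of all orders. Taylor's theorem therefore gives, for smooth $f$,
$$\mathbb E[\mathbf 1_{\mathcal G}f(\Xi)]=f(I)+\frac{\mathcal Lf}n+O(n^{-3/2}),\qquad\mathcal Lf=\tfrac12\mathbb E\,\nabla^2f(I)[\mathbf B_1,\mathbf B_1].$$
The error is uniform over bounded sets in $C^3(\{\frac12I\preceq\Xi\preceq2I\})$. From
$$\log\chi_k=(\Xi_{kk}-1)-\tfrac12(\Xi_{kk}-1)^2-\sum_{j<k}\Xi_{jk}^2+O(|\Xi-I|^3)$$
we obtain
$$\mathcal L\prod_k\chi_k^{t_k}=\sum_k(t_k^2-k\,t_k).\tag{C.2}$$

Let $R_{k,\ell}$ be the sum of $\mathbf 1_{\mathcal G}\log\chi_k$ over the first $\ell$ steps. The vector $R_\ell$ is a random walk with iid increments. Up to $O(n^{-3/2})$, these have means $-k/n$ and covariance $2I/n$. Their fourth moments are $O(n^{-2})$.

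**Lemma C.1 (Split Neurons).** *Suppose $(r,q)\in\mathcal C$ and $\varrho\le1$. Put $a_\alpha=\sqrt{1+X^{\alpha\alpha}}$ for $\alpha\ge3$.*

*(a) Each neuron is split with probability between $\delta/C$ and $C\delta$.*

*(b) We have*
$$\|J_{\parallel\parallel}\|_{L^2}\le\frac{C\sqrt\delta}n,\quad\|J_{\perp\parallel}\|_{L^2}\le\frac Cn,\quad\|J_{\alpha\alpha}\|_{L^1}\le\frac{Ca_\alpha}n,\quad\|J_{\perp\perp}\|_{L^2}^2\le\frac{C(1+\operatorname{tr}X)}{n^2}+\frac C{n^3\delta}.$$

*(c) We have $\mathbb E\,\mathbf 1_{\mathcal G}|(X'-X^\circ)^{\alpha\alpha}|\le Ca_\alpha/n$ and*
$$\mathbb E\,\mathbf 1_{\mathcal G}\Big(\sum_{j\le2}\Big|\log\frac{D_j'}{D_j^\circ}\Big|+|r'-r^\circ|+|q'-q^\circ|\Big)\le\frac{C\sqrt\delta}n .$$

*Proof.* For one neuron, $\psi(z)=\psi'(g_1)z+h$, where
$$h^\alpha=\frac{2\varepsilon}{\sqrt{1+\varepsilon^2}}\,|z^\alpha|\,\mathbf 1\{z^\alpha z^1<0\}.$$
Put $\xi=(g_1,g_2,\zeta)$ and $\kappa=\Delta^{-1}U^\top h$. Then $J$ is the average of $n$ independent copies of
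$$\psi'(g_1)(\xi\kappa^\top+\kappa\xi^\top)+\kappa\kappa^\top.$$

The variable $v=|g_2|+\sum_{\alpha\ge3}|\zeta_\alpha|/a_\alpha$ is independent of $g_1$ and has bounded moments. Note that $\sqrt\delta\,a_\alpha\le1$. By (2.3), if $z^\alpha z^1<0$, then $|z^\alpha|\le C\sqrt{D_2}\,v$ and the event $E=\{|g_1|\le C\delta v\}$ occurs. Integrating over $g_1$ gives $\mathbb E[v^j\mathbf 1_E]\le C_j\delta$ for all $j\ge0$. The first two inputs alone split the neuron with probability $\theta^{12}/\pi\ge\delta/C$. This proves (a).

Put $a_1=a_2=1$, and put $\sigma_1=0$, $\sigma_2=\sqrt\delta$ and $\sigma_\alpha=1$ for $\alpha\ge3$. Then
$$|\kappa_k|\le C|\varepsilon|\,\sigma_k\delta^{-1/2}v\,\mathbf 1_E,\qquad|\xi_j|\mathbf 1_E\le Ca_jv .$$
The product $\xi_j\kappa_k$ is odd under $g\mapsto-g$. Hence only the term $\varepsilon\operatorname{sgn}g_1$ in $\psi'(g_1)$ contributes to the mean of $\psi'(g_1)\xi_j\kappa_k$. This mean is at most $Ca_j\sigma_k/n$ in absolute value, and the second moment is at most $Ca_j^2\sigma_k^2/n$. The average of $n$ copies thus has $L^2$ norm at most $Ca_j\sigma_k/n$.

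Similarly, the average of $n$ copies of $\kappa_j\kappa_k$ has $L^1$ norm at most $C\sigma_j\sigma_k/n$ and variance at most $C\sigma_j^2\sigma_k^2/(n^3\delta)$. These bounds give (b).

Since $|\kappa_2|\le2|\varepsilon g_2|$, the matrix $G_{\parallel\parallel}$ also has spectrum in $[\frac12,2]$ on $\mathcal G$. On that event $|G^\circ_{jk}|\le2a_ja_k$. Lemma A.1 then gives $|\log(D_j'/D_j^\circ)|\le C|J_{\parallel\parallel}|$ for $j\le2$, together with
$$|r'-r^\circ|+|q'-q^\circ|\le C\big(\sqrt\delta\,|J_{\perp\parallel}|+|J_{\parallel\parallel}|\big),$$
$$|(X'-X^\circ)^{\alpha\alpha}|\le C\big(|J_{\alpha\alpha}|+a_\alpha|J_{\perp\parallel}|+|J_{\perp\parallel}|^2+a_\alpha^2|J_{\parallel\parallel}|\big).$$
Taking expectations proves (c). ∎

**Lemma C.2 (Drift Inequalities).** *There are $c_0,\eta_0>0$ with the following property. Suppose $(r,q)\in\mathcal C$ and $\varrho\le\eta_0$. For $\omega\in\{0,\frac18\}$ put $f_{\omega,\alpha}=\delta^\omega(1+X^{\alpha\alpha})^{1/8}$. Then*
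$$\mathbb E[\mathbf 1_{\mathcal G}\,\delta'^{1/8}]\le\Big(1-\frac{c_0}n\Big)\delta^{1/8},\qquad\mathbb E[\mathbf 1_{\mathcal G}f'_{\omega,\alpha}]\le\Big(1-\frac{c_0}n\Big)f_{\omega,\alpha}+\frac{C\delta^\omega}n .$$

*Proof.* By (C.2), $\mathcal L(\chi_2/\chi_1)^{1/16}=-7/128$. By Lemma C.1(c), replacing the frozen step with the true step costs at most $C\delta^{1/8}\sqrt\delta/n$. This gives the first inequality for small $\eta_0$.

Write $f=f_{\omega,\alpha}$ and $x=a_\alpha^{-2}\in(0,1]$. By (C.1), $f^\circ/f$ has the law of
$$\phi_x(\Xi)=(\chi_2/\chi_1)^{\omega/2}\big(x+(1-x)\chi\big)^{1/8}.$$
This function is jointly smooth in $\Xi$ and $x\in[0,1]$, and $\phi_x(I)=1$. By (C.2), $\mathcal L\phi_0$ equals $-1/128$ for $\omega=0$ and $-3/32$ for $\omega=\frac18$. Thus $\mathcal L\phi_x\le-1/128+Cx$.

On $\mathcal G$, the quantity $1+(X^\circ)^{\alpha\alpha}$ is comparable to $a_\alpha^2$. Concavity of the eighth root and Lemma C.1(c) give
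$$\mathbb E\,\mathbf 1_{\mathcal G}(f'-f^\circ)\le\frac{Cf}n\Big(\sqrt\delta+\frac1{a_\alpha}\Big)\le\frac{2Cf}{na_\alpha}.$$
Altogether $\mathbb E[\mathbf 1_{\mathcal G}f']\le(1-\frac1{200n})f+Cf/(na_\alpha)$. Finally $f/a_\alpha\le\delta^\omega$. ∎

### C.2 Stability over Long Times

**Lemma C.3 (Trapping).** *Let $\mathcal C'$ be a compact subset of the interior of $\mathcal C$, and let $\eta$ be small. Start the chain at any state with $(r,q)_0\in\mathcal C'$ and $\varrho_0\le\eta$. Let $\sigma$ be the first $\ell$ at which one of the following occurs:*

- *the step into layer $\ell$ is not good;*
- $\varrho_\ell>\sqrt\eta\,e^{-c_0\ell/n}$;
- $|(r,q)_\ell-(r,q)_0|>\eta^{1/8}$.

*Then, with constants independent of $\eta$:*

*(a) $\mathbb P(\sigma\le n^2)\le C\eta^{1/16}+Cn^2e^{-n/C}$.*

*(b) $\mathbb E\sup_{\ell<\sigma}|\log(D_{j,\ell}/D_{j,0})-R_{j,\ell}|\le C\eta^{1/4}$ for $j=1,2$.*

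*(c) $\mathbb E[\mathbf 1_{\ell<\sigma}(1+X_\ell^{\alpha\alpha})^{1/8}]\le C+e^{-c_0\ell/n}(1+X_0^{\alpha\alpha})^{1/8}$.*

*(d) For $M\ge1$, the probability that layers $1,\dots,\sigma$ contain more than $M^2n^2\delta_0$ split neurons is at most $CM^{-1/8}$.*

*Proof.* Lemmas C.1 and C.2 apply to all states before $\sigma$. For a large constant $C_1$, the function $\Lambda=C_1\delta^{1/8}+\sum_\alpha f_{1/8,\alpha}$ satisfies
$$\mathbb E[\mathbf 1_{\mathcal G}\Lambda']\le\Big(1-\frac{c_0}{2n}\Big)\Lambda,$$
and it is comparable to $\varrho^{1/8}$. Hence $e^{c_0\ell/(2n)}\Lambda_\ell$, stopped at $\sigma$ and set to zero at a bad step, is a supermartingale. The maximal inequality bounds the probability of the second kind of exit, at a good step, by $C\eta^{1/16}$.

The frozen increments $\mathbf 1_{\mathcal G}(r^\circ-r)$ and $\mathbf 1_{\mathcal G}(q^\circ-q)$ have mean zero. Indeed, by Lemma A.1 the first is odd under negating all $(g_{i2},g_{i\perp})$, and the second is odd under negating all $g_{i\perp}$. Their second moments are at most $C\varrho/n$, so their total variance up to $\sigma$ is at most $C\sqrt\eta$. By Lemma C.1(c), the corrections to these increments have total $L^1$ norm at most $C\eta^{1/4}$. The inequalities of Doob and Markov bound the probability of the third kind of exit, at a good step, by $C\eta^{1/8}$. A union bound over bad steps completes (a).

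Summing Lemma C.1(c) gives (b). Iterating Lemma C.2 with $\omega=0$ gives (c).

For (d), the first inequality of Lemma C.2 shows that $\delta_\ell\le M\delta_0e^{-c_0\ell/n}$ for all $\ell<\sigma$, except with probability $M^{-1/8}$. By Lemma C.1(a), the expected number of split neurons before this bound fails is at most $CMn^2\delta_0$. Now apply Markov's inequality. ∎

**Proposition C.4 (Stability).** *For the network, let $\ell_n/n\to\infty$ with $\ell_n\le n^2$.*

*(i) $(r,q)_{\ell_n}\Rightarrow(\bar r,\bar q)$, and $\max_{\ell_n\le\ell\le n^2}\big(\varrho_\ell+|(r,q)_\ell-(r,q)_{\ell_n}|\big)\to0$ in probability.*

*(ii) $\max_{\ell_n\le\ell\le n^2}|\log D_{j,\ell}-R_{j,\ell}|$ is tight for $j=1,2$.*

*(iii) $\limsup_n\mathbb P(\operatorname{tr}X_{\ell_n}>M)\to0$ as $M\to\infty$, uniformly over such sequences.*

*(iv) The number of split neurons in layers $\ell_n<\ell\le n^2$, divided by $n^2\delta_{\ell_n}$, is tight.*

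*Proof.* Appendix B.1 shows that the SDE has $\varrho_t\to0$ and $(r,q)_t\to(\bar r,\bar q)$. Choose $\mathcal C'$ whose interior contains $(\bar r,\bar q)$ with probability close to one. Then choose $\mathcal C$, a small $\eta$, and a large $t_0$, in this order.

By Theorem 2.1, the state at layer $\lfloor nt_0\rfloor$ satisfies the hypotheses of Lemma C.3 with probability close to one. At that layer $X$, $\log D_j$ and $R_j$ are tight in $n$, and the law of $(r,q)$ is close to that of $(\bar r,\bar q)$. Parts (a), (b) and (c) of the lemma now give (i), (ii) and (iii). For (iii), note that the contribution of the initial condition vanishes because $\ell_n/n\to\infty$.

By (i), we may also start Lemma C.3 at layer $\ell_n$. Part (d) then gives (iv). ∎

### C.3 A Second Diffusion Limit

**Lemma C.5 (Local Limit).** *Start the chain at deterministic states with $(r,q,X)_0\to(r^*,q^*,X^*)$ and $\delta_0\to0$, where all $r^*_\alpha>0$. Suppose $n^2\delta_0$ tends to $\infty$ or to $0$.*

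*Then, on bounded time intervals, $(r,q)_{\lfloor nt\rfloor}\to(r^*,q^*)$ in probability and the processes $X_{\lfloor nt\rfloor}$ are tight. Every limit solves (3.2) from $X^*$, with $K=K(r^*,q^*)$ in the first case and $K=0$ in the second.*

*Proof.* Apply Lemma C.3 with $\eta=\varrho_0\to0$. This gives the claim about $(r,q)$. It also shows that the maximum of $|\log(\delta_\ell/\delta_0)|$ over a bounded time interval is tight. After a stopping that occurs with vanishing probability, we may thus assume that $n^2\delta_\ell$ tends to $\infty$ or to $0$ uniformly. We also stop when $\operatorname{tr}X$ exceeds a constant $M$.

*The frozen part.* On $\mathcal G$, Lemma A.1 gives
$$X^\circ-X=L_X(\Xi-I)_{\perp\perp}L_X^\top+\big(\tfrac12(\Xi_{11}-1)-\tfrac32(\Xi_{22}-1)\big)X+O(|\Xi-I|^2).$$
Up to $O(n^{-3/2})$, the covariance of $\mathbf 1_{\mathcal G}(X^\circ-X)$ is therefore $1/n$ times that of the noise in (3.2), because $2(\frac14+\frac94)=5$. Its fourth moments are $O(n^{-2})$. By (C.2), $\mathcal L\chi=3$, so (C.1) shows that its mean is $3X/n+O(n^{-3/2})$.

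*The split part.* If $n^2\delta\to0$, Lemma C.1(a) shows that with high probability no neuron is split during the interval.

Suppose instead that $n^2\delta\to\infty$. Then $\mathbb E|J|^2=o(1/n)$ by Lemma C.1(b). On $\mathcal G$, Lemma A.1 gives
$$X'-X^\circ=J_{\perp\perp}+O\big(|J_{\parallel\parallel}|+|J|\,|\Xi-I|+|J|^2\big),$$
and the error has $L^1$ norm $o(1/n)$. The Gaussian identity $\mathbb E|z^\alpha z^\beta|=V^{\alpha\beta}+b^{\alpha\beta}/\gamma$ gives
$$\mathbb EV'=V+\frac{\varepsilon^2}{\gamma(1+\varepsilon^2)}\,b(V).$$
Since $\mathbb EV^\circ=V$, Lemma A.2 yields $n\,\mathbb EJ_{\perp\perp}\to K(r^*,q^*)$ uniformly. The centred sum of the $J_{\perp\perp}$ over $O(n)$ steps is a martingale with variance $o(1)$.

*The limit.* In both cases, uniformly up to the stopping time,
$$X_\ell=X_0+\frac\ell nK+\sum_{j<\ell}\mathbf 1_{\mathcal G_j}(X_j^\circ-X_j)+o_{\mathbb P}(1),$$
where $X_j^\circ$ and $\mathcal G_j$ refer to the step from layer $j$. The moment estimates for the frozen increments give tightness with continuous limits. A second-order Taylor expansion of a test function shows that every limit solves the martingale problem of (3.2) until its trace reaches $M$.

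The trace is nonnegative and has affine drift, so it reaches $M$ in a fixed time interval with probability $O(1/M)$. Letting $M\to\infty$ removes the stopping. ∎

### C.4 Proof of Theorem 3.4 (Cutoff)

*Step 1: the angular scale.* Fix $t\ge0$ and let $\ell=d-\lfloor nt\rfloor$. Apply Proposition C.4(ii) and the central limit theorem to $\frac12(R_2-R_1)$. This gives
$$\log(n^2\delta_\ell)=2\log n-\frac T2+\sqrt T\,Z_n+O\Big(\frac T{\sqrt n}\Big)+O_{\mathbb P}(1),\qquad Z_n\Rightarrow Z\sim\mathcal N(0,1).$$
We have $(T/2-2\log n)/\sqrt T\to\tau$. Also $\sqrt{T/n}$ is bounded, and it tends to zero when $\tau<\infty$. Therefore $T^{-1/2}\log(n^2\delta_\ell)\Rightarrow Z-\tau$.

Up to $o_{\mathbb P}(1)$, the pair $(r,q)_\ell$ is determined by the first $\lfloor n\sqrt T\rfloor$ steps, by Proposition C.4(i). To the same accuracy, $Z_n$ is determined by the increments of $R$ after these steps. The two are thus asymptotically independent, and
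$$\big((r,q)_\ell,\ \log(n^2\delta_\ell)\big)\Rightarrow(\bar r,\bar q,\pm\infty).\tag{C.3}$$
The sign is independent of $(\bar r,\bar q)$ and is positive with probability $\Phi(-\tau)$. We let $\iota$ be the indicator of a positive sign.

*Step 2: the covariance.* Let $h$ be a bounded Lipschitz function of $(r,q,X)$. By Proposition C.4(iii), every subsequence has a further subsequence along which (C.3) holds jointly with $X_\ell\Rightarrow X^*$ and $\delta_\ell\to0$. By Skorohod representation we may take this convergence to be almost sure.

Apply the Markov property at layer $\ell$, followed by Lemma C.5. Asymptotically, the conditional expectation of $h((r,q,X)_d)$ differs from $\mathbb E_\Omega\,h(\bar r,\bar q,\iota\bar K^{1/2}\Omega\bar K^{1/2})$ by at most a constant times
$$e\big(t,\ \operatorname{tr}X^*/\lambda_{\min}(\bar K)\big)\quad\text{if }\iota=1,\qquad\mathbb E_W\min\big\{1,\ e^{\sqrt7W_t-t/2}\operatorname{tr}X^*\big\}\quad\text{if }\iota=0 .$$
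The first bound holds because $\bar K^{-1/2}X\bar K^{-1/2}$ solves (3.2) with $K=I$. The second holds because, for $K=0$, each diagonal entry is its initial value times a copy of $e^{\sqrt7W_t-t/2}$.

The law of $(\bar r,\bar q,\iota)$ does not depend on $t$. The laws of $X^*$ are tight uniformly in $t$ and in the subsequence, by Proposition C.4(iii). By (B.3), both bounds therefore have expectation tending to zero as $t\to\infty$. This proves the convergence of $(r,q,X)_d$.

*Step 3: the output.* Given $V_d$, the residual has characteristic function $w\mapsto\exp(-\frac12w^\top X_dw)$. By Proposition 3.2, given $(\bar r,\bar q)$,
$$w^\top\bar K^{1/2}\Omega\bar K^{1/2}w\overset d=\frac{2\,w^\top\bar Kw}{7\Gamma}.$$
The limiting residual is thus $\iota\sqrt{2/(7\Gamma)}$ times a conditionally independent $\mathcal N(0,\bar K)$ vector. By (3.1), this is $\iota$ times the limit in (3.4).

*Step 4: the last split neuron.* Take $\tau$ finite and use (C.3) with $t=0$.

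On the event $n^2\delta_d\le1$, the quantity $n^2\delta_d$ tends to zero in probability. Proposition C.4(iv) then gives $\ell^*\le d$ with high probability.

On the complementary event, Proposition C.4(ii) gives $n\sum_{j=d}^{d+n}\delta_j\to\infty$ in probability. By Lemma C.1(a), the process
$$\mathbf 1\{\text{no split neuron in layers }d+1,\dots,k\}\,\exp\Big(\frac nC\sum_{j=d}^{k-1}\delta_j\Big)$$
is a supermartingale in $k$ as long as the hypotheses of that lemma hold. By Proposition C.4(i), they hold throughout with probability as close to one as we wish. Hence $\ell^*>d$ with high probability on this event. We conclude that $\mathbb P(\ell^*>d)\to\Phi(-\tau)$. ∎

### C.5 Proof of Theorem 3.3 (Spline Limit, SDE)

Let $t_j\to\infty$. By Theorem 2.1 we can choose increasing widths $n_j\ge e^{t_j}$ such that the law of $(r,q,X)$ at layer $\lfloor n_jt_j\rfloor$ is within Prokhorov distance $1/j$ of its law under the SDE at time $t_j$. Theorem 3.4 applies along this sequence with $\tau=-\infty$, which gives (3.3). Step 3 above then gives (3.4). ∎

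### C.6 Proof of Theorem 3.5 (Spectrum, Finite Width)

It suffices to prove the formula with the pivot $D_k$ in place of $\lambda_k$. Indeed, relabelling the inputs then gives the same asymptotics for every principal $k\times k$ minor. The sum of these minors lies between $\lambda_1\cdots\lambda_k$ and $\binom mk\lambda_1\cdots\lambda_k$.

For $k\le2$ the formula follows from Proposition C.4(ii). That result also gives $\log N_\ell=-(\frac52+o_{\mathbb P}(1))\ell/n$ whenever $\ell/n\to\infty$. For $k\ge3$ we use
$$N\lambda_{\min}(X)\le D_k\le NX^{kk}.\tag{C.4}$$
Pass to a subsequence on which $T/\log n$ converges in $[0,\infty]$. If the limit is less than $4$, then $X_d$ and $X_d^{-1}$ are tight by Theorem 3.4, and we are done.

Otherwise fix $\eta\in(0,1)$ and put $\ell_\pm=\lfloor(4\pm\eta)n\log n\rfloor$. Then $n^2\delta_{\ell_\pm}=n^{\mp\eta/2+o_{\mathbb P}(1)}$. By Proposition C.4(iv), with high probability there are at most $n^\eta$ split neurons after layer $\ell_-$, and none after layer $\ell_+$. We may also assume that the first $n^2$ steps are good and that $|g_i|^2\le C\log n$ in all of them.

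*Lower bound.* In a step with $j$ split neurons, discarding their terms in (2.1) gives
$$V'\succeq\Big(1-\frac{Cj\log n}n\Big)V^\circ .$$
Pivots are monotone in the positive semidefinite order, and $V_{\ell_-}$ is positive definite with high probability. Hence
$$\log D_{k,d}\ge\log D_{k,\ell_-}+R_{k,d}-R_{k,\ell_-}-o(1)=-\frac52\,\frac{\ell_-}n-k\,\frac{d-\ell_-}n+o_{\mathbb P}(T),$$
where we used the case already proved at layer $\ell_-$.

*Upper bound.* Put $\ell'=\min(d,\ell_+)$. Apply (C.4) and Proposition C.4(iii) at layer $\ell'$. All steps between $\ell'$ and $d$ equal their frozen versions, so
$$\log D_{k,d}\le-\frac52\,\frac{\ell'}n-k\,\frac{d-\ell'}n+o_{\mathbb P}(T).$$

Both bounds are within $k\eta\log n+o_{\mathbb P}(T)$ of the claimed formula. Since $\log n=O(T)$, letting $\eta\downarrow0$ completes the proof. ∎

### C.7 Proof of Corollary 4.1 (Spline Regression)

With high probability $V_d$ is positive definite. The least-norm prediction is then the conditional mean of $z^m$ given $z^\alpha=y_\alpha$ for $\alpha<m$, where $z\sim\mathcal N(0,V_d)$. Put $E=\{3,\dots,m-1\}$ and $w_\alpha=u_\alpha\cdot y$ for $\alpha<m$. By (2.3),
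$$\hat y=r_mw_1+q_mw_2+X^{mE}(X^{EE})^{-1}w_E .$$
This is continuous in $(r,q,X)$ at positive definite $X$, so it converges in law by Theorem 3.4.

By the orthogonal invariance of $\Omega$, we may write the limit of $X$ as $H\Omega H^\top$, where $H$ is the lower triangular Cholesky factor of $\bar K$. Then
$$X^{mE}(X^{EE})^{-1}=\bar K^{mE}(\bar K^{EE})^{-1}+H^{mm}\,\Omega^{mE}(\Omega^{EE})^{-1}(H^{EE})^{-1}.$$
The last term changes sign when $\Omega$ is conjugated by the reflection in the last coordinate. Its conditional law is therefore symmetric.

The remaining terms of the limit of $\hat y$ equal $\bar r_mf(\bar p_m)$, where, with $(\bar r,\bar q)$ held fixed,
$$f(x)=w_1+w_2x+\mathbb E\big[F(x)\,\big|\,\bar r_\alpha F(\bar p_\alpha)=w_\alpha,\ \alpha\in E\big].$$
This function satisfies $f(\bar p_\alpha)=y_\alpha/\bar r_\alpha$ for $\alpha<m$. By (A.1), it is an affine function plus a linear combination of the functions $\int|x-x'|^3\mu_\alpha(dx')$, $\alpha\in E$. Hence it is $C^2$ and piecewise cubic, with knots at the training positions. It is affine outside their convex hull, because each $\mu_\alpha$ annihilates affine functions. These properties characterize the natural cubic spline. ∎
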